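# Moving Between Solutions of Multi-Objective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative rounding finds a spanning tree, a matroid basis or a matching that nearly meets $k$ budgets. We ask whether one can *move* between two solutions that meet the budgets, one element at a time, while nearly meeting the budgets and nearly keeping the smaller of the two weights. Errors are additive, in units of the largest weight or length of an element. For spanning trees and matroid bases, some shortest exchange sequence has error at most $2k+4$, which extends the Steinitz lemma to all matroids. For matchings in general graphs, and for common independent sets of two matroids, the worst-case error is $\Theta(k)$, regardless of the size of the solutions. For fixed $k$, sequences with error $O(k)$ can be found in polynomial time. Here detours are necessary: already for bipartite matchings and $k=1$, the error of shortest sequences is unbounded.

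## 1 Introduction

In a multi-objective optimization problem we are given a family $\mathcal F$ of subsets of a ground set $E$, weights $w:E\to\mathbb R_+$, lengths $\ell^i:E\to\mathbb R_+$ and budgets $L_i$, $1\le i\le k$, where $k\ge1$. A solution $Z\in\mathcal F$ is *within budget* if $\ell^i(Z)\le L_i$ for all $i$. Grandoni, Ravi and Singh [8] gave approximation schemes for spanning trees, matroid bases and bipartite matchings. These rest on the fact that $k$ budgets create only $O(k)$ irregular elements in a vertex of the natural linear program.

A solution that is in use, such as a network or an assignment, often cannot be replaced all at once. We ask whether an error of $O(k)$ elements also suffices to replace it gradually. A *transition* from $A$ to $B$ is a sequence $A=Z_0,Z_1,\dots,Z_T=B$ in $\mathcal F$ whose consecutive members differ by one *move*. We consider three families.

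1. In MULTI-OBJECTIVE MATROID BASIS, $\mathcal F$ consists of the bases of a matroid, for example the spanning trees of a graph. A move exchanges one element for another.
2. In MULTI-OBJECTIVE MATCHING, $\mathcal F$ consists of the matchings of a graph, not necessarily bipartite or simple. A move inserts or deletes one edge.
3. In MULTI-OBJECTIVE MATROID INTERSECTION, $\mathcal F$ consists of the common independent sets of two matroids, for example the branchings of a digraph. A move inserts or deletes one element.

Let $w_{\max}$ and $\ell^i_{\max}$ be the largest weight and the largest $i$th length of an element. A transition has *excess* at most $D$ if, for all $t$ and $i$,
$$w(Z_t)\ge\min\{w(A),w(B)\}-D\,w_{\max},\qquad \ell^i(Z_t)\le L_i+D\,\ell^i_{\max}.\tag{1}$$
If $w_{\max}\le\frac{\epsilon}{D}\min\{w(A),w(B)\}$ and $\ell^i_{\max}\le\frac{\epsilon}{D}L_i$, this is a $(1\pm\epsilon)$ guarantee at every moment. A transition is *direct* if no element changes its status twice. The direct transitions are exactly the shortest ones.

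**Our Results.** Throughout, $A$ and $B$ are given solutions within budget and $n=|A\triangle B|$. For running times, the data are rational and matroids are given by independence oracles.

**Theorem 1.** *For* MULTI-OBJECTIVE MATROID BASIS*, any two solutions within budget are joined by a direct transition of excess at most $2k+4$. It can be found in polynomial time, even if $k$ is part of the input.*

Theorem 1 is proved in Section 2. With a few more exchanges, no weight at all is lost (Section 2.1).

**Theorem 2.** *In the same setting, for any integer $h\ge1$ one can find in polynomial time a transition of excess $O(hk)$, with at most $(1+1/h)|A\setminus B|$ exchanges, whose weight never falls below $\min\{w(A),w(B)\}$.*

Our main results are the next two theorems, proved in Sections 3 and 4.

**Theorem 3.** *For* MULTI-OBJECTIVE MATCHING*, any two solutions within budget are joined by a transition of excess at most $10k+42$.*

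**Theorem 4.** *For* MULTI-OBJECTIVE MATROID INTERSECTION*, any two solutions within budget are joined by a transition of excess $O(k)$.*

In both cases the transition has $n^{O(k)}$ moves, and it is found in time $n^{O(k)}$ times a polynomial in the input size. To our knowledge, no bound independent of $n$ was known even for bipartite matchings with one budget. Section 5 shows that the dependence on $k$ is optimal and that detours cannot be avoided.

**Theorem 5.** *For* MULTI-OBJECTIVE MATCHING *the following hold.*

*(a) For every $k$ there is a bipartite instance with two solutions within budget between which every transition has excess at least $k$.*

*(b) Any two distinct solutions within budget are joined by a direct transition of excess $O(k\log(n+1))$.*

*(c) For $k=1$ and infinitely many $n$, there is a bipartite instance with two optimal solutions between which every direct transition has excess $\Omega(\log n/\log\log n)$.*

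We do not close the gap between (b) and (c), and we do not know whether $n^{O(k)}$ moves are needed in Theorems 3 and 4.

**Our Techniques.** Put $d=k+1$ and
$$v(e)=\bigl(w(e)/w_{\max},\ \ell^1(e)/\ell^1_{\max},\dots,\ell^k(e)/\ell^k_{\max}\bigr)\in[0,1]^d,$$
reading $0/0$ as $0$. We write $v\cdot x=\sum_e x_ev(e)$, and $\|\cdot\|$ is the maximum norm. The *deviation* of a transition is the largest distance of any $v(Z_t)$ from the segment $[v(A),v(B)]$. Deviation at most $D$ implies excess at most $D$. We bound the deviation, for arbitrary $v:E\to[0,1]^d$.

For bases, we keep a vertex of a linear program a fixed number of exchanges ahead of the current basis. Few of its coordinates are fractional, so some exchange agrees with it.

For matchings, $A\triangle B$ may be a single long cycle, and every arc that we switch from $A$ to $B$ costs an edge. We must therefore sweep the cycle with few arcs at a time while keeping $d$ sums balanced. We start from an arbitrary sweep and use a parametrized Borsuk–Ulam theorem to halve all its states at once, together with their numbers of arcs. Each half goes only part of the way, but one half followed by the reversed complement of the other is again a full sweep. An optimal sweep cannot be improved in this way, so its cost is $O(d)$.

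For two matroids, we follow a path through low-dimensional faces of the intersection polytope. Up to $O(d)$ elements, each face is a matching problem.

**Related Work.** Finding a single solution under several budgets is studied in [1,3,4,8,9], and the discrepancy of matroid bases in [1,2]. Necklace splitting is used to round one fractional matching in [9,12]. Without budgets, Ito et al. [13] study transitions between matchings and between spanning trees. Solomon and Solomon [18] transform weighted matchings in short phases, with a loss of at most $w_{\max}$ at the end of each phase.

The Steinitz lemma orders zero-sum vectors of norm at most one so that all partial sums have norm at most $d$. Section 2 adapts its proof by Grinberg and Sevast'yanov [10]. The lemma applies directly to strongly base-orderable matroids, whose exchanges are independent of each other (see [6]). Theorem 1 needs no such assumption.

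In Section 3 we encode cuts as Hobby and Rice [11] do. The idea that halving a set also roughly halves its number of arcs is due to Stromquist and Woodall [19]. They obtain one balanced set with $O(d)$ arcs for each proportion, whereas we need these sets to form a path. For a single sum, such paths are related to the mountain climbing problem [7].

Direct transitions on a cycle resemble the bracket re-pairing game of Chistikov and Vyalyi [5], who proved a logarithmic upper bound and a superconstant lower bound for it. Our process tolerates imbalance and has no left-to-right rule, so we prove Theorem 5(c) separately. We borrow their observation that a long descent must be offset by a simultaneous ascent.

## 2 Multi-Objective Spanning Tree and Matroid Basis

For a matroid $\mathcal M$ with rank function $\rho$, let
$$P(\mathcal M)=\{x\ge0:\ x(C)\le\rho(C)\ \ \forall C\subseteq E\}.$$
Given $x\in P(\mathcal M)$, let $R=\{e:0<x_e<1\}$, and call $C$ *tight* if $x(C)=\rho(C)$. Take a maximal chain $\emptyset=C_0\subset\dots\subset C_p$ of tight sets. The sets $C_j\setminus C_{j-1}$ are the *layers* of $x$, and their nonempty intersections with $R$ are its *parts*. We use the standard uncrossing argument in the following form.

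**Lemma 1.** *Every tight set is a union of layers. Every part has an integral $x$-sum, and hence at least two elements. If $z$ is supported on $R$ and sums to zero on every part, then $x\pm\eta z\in P(\mathcal M)$ for small $\eta>0$, and all tight sets remain tight.*

*Proof.* Tight sets are closed under union and intersection [17]. If a tight set $C$ split the $j$th layer, then $(C\cap C_j)\cup C_{j-1}$ would refine the chain. If $C\not\subseteq C_p$, then $C\cup C_p$ would extend it. This proves the first claim, which implies the third. The second holds because ranks are integers. ∎

Contract $A\cap B$ and delete the elements outside $A\cup B$. Now $E$ is the disjoint union of the bases $A$ and $B$, each of size $r$. Put $K=2d+2$. For a basis $Z$ with $t=|Z\cap B|\le r-K$, consider the system

$$
\begin{array}{lll}
\text{(LP-}Z\text{)}\quad & x\in P(\mathcal M),\quad x(E)=r, &\\
& x_e=0, & \forall e\in A\setminus Z\\
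& x_e=1, & \forall e\in B\cap Z\\
& x(B)=t+K, &\\
& v\cdot x=v(A)+\frac{t+K}{r}\bigl(v(B)-v(A)\bigr). &
\end{array}
$$

> **Algorithm for Multi-Objective Matroid Basis**
> 1. Set $Z=A$.
> 2. While $|Z\cap B|\le r-K$: compute a vertex $x$ of (LP-$Z$), and move to a basis $Z-a+b$ with $a\in Z\cap A$, $x_a=0$, and $b\in B\setminus Z$, $x_b=1$.
> 3. Finish with any direct transition from $Z$ to $B$.

**Lemma 2.** *For every vertex $x$ of (LP-$Z$), the exchange required in Step 2 exists.*

*Proof.* There are at most $|R|/2$ parts. If $|R|/2>d+1$, some nonzero $z$ as in Lemma 1 also satisfies $z(B)=0$ and $v\cdot z=0$, so $x$ is not a vertex. Hence $|R|\le K$.

Let $A_0=\{a\in Z\cap A:x_a=0\}$ and $B_1=\{b\in B\setminus Z:x_b=1\}$, and suppose there is no exchange between them. Then the fundamental circuit of each $b\in B_1$ avoids $A_0$, so $X=(Z\setminus A_0)\cup B_1$ has rank $r-|A_0|$. The support of $x$ lies in $X\cup(R\cap B)$. Therefore $r\le r-|A_0|+x(R\cap B)$, and
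$$K=\sum_{a\in Z\cap A}(1-x_a)=|A_0|+\sum_{a\in R\cap A}(1-x_a)\le\sum_{b\in R\cap B}x_b+\sum_{a\in R\cap A}(1-x_a).$$
The right-hand side has at most $K$ terms, each smaller than one, a contradiction. ∎

*Proof (Theorem 1).* The first system is satisfied by a convex combination of the incidence vectors $\chi(A)$ and $\chi(B)$. After an exchange, both $x$ and $\chi(B)$ satisfy the new constraints $x_a=0$ and $x_b=1$, so a convex combination of them solves the next system. The algorithm therefore produces a direct transition in polynomial time.

In Step 2, $v\cdot x$ lies on the segment, and the positive and negative parts of $\chi(Z)-x$ both have sum $K$. Since $v$ takes values in $[0,1]^d$, we get $\|v(Z)-v\cdot x\|\le K$. Every basis in Step 3 is fewer than $K$ exchanges from $B$. The deviation is thus at most $K=2k+4$. ∎

The proof works for any norm in which $\|v(a)-v(b)\|\le1$ for all $a,b$. For a direct sum of parallel pairs it gives the Steinitz lemma, up to the constant.

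### 2.1 Keeping the Weight

*Proof (Theorem 2).* Any two bases $Y,Y'$ are joined by a direct transition of weight at least $\min\{w(Y),w(Y')\}$ (compare [13,18]). Indeed, symmetric exchange [17] gives bases $Y-a+b$ and $Y'+a-b$. One of them weighs at least as much as the basis it came from. We advance that end and repeat.

Let $W=\min\{w(A),w(B)\}$. Run the algorithm with only the $k$ length coordinates of $v$, so that $K=2k+2$, and always choose a vertex $x^t$ of maximum weight. The convex combinations in the previous proof show by induction that $w\cdot x^t\ge W$. A maximum-weight basis $Y_t$ among those that agree with $x^t$ on its integral coordinates then has $w(Y_t)\ge W$. Moreover, $|Y_t\setminus Z_t|\le|B_1|+|R|\le2K$.

Put $G=4hK$. Join the bases $A,Y_G,Y_{2G},\dots,B$ in this order as in the first paragraph, using all indices that are positive multiples of $G$ and at most $r-K$. The weight stays at least $W$. Each $Y_t$ adds at most $4K$ exchanges, so the total is at most $r+4Kr/G=(1+1/h)r$. Every basis visited is within $G+6K$ exchanges of some $Z_t$, so the excess is at most $G+7K$. ∎

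## 3 Multi-Objective Matching

The components of $A\triangle B$ are alternating paths and cycles. List their edges as $e_1,\dots,e_n$, traversing one component after another and starting each cycle with an edge of $A$. Let $u_i=v(e_i)$ if $e_i\in B$ and $u_i=-v(e_i)$ otherwise. Let $\bar u$ be the average of the $u_i$, and put $g_i=(u_i-\bar u)/2$. Then
$$\|g_i\|\le1\quad\text{and}\quad g_1+\dots+g_n=0.\tag{2}$$

A *run* of $S\subseteq[n]$ is a maximal set of consecutive integers in $S$, and its first element is a *head* of $S$. The *cost* of $S$ is the larger of its number of runs and $\|g(S)\|$. A *walk* is a sequence of sets in which consecutive members differ in one element. Its cost is the largest cost of a member. A *sweep* is a walk from $\emptyset$ to $[n]$.

For $S\subseteq[n]$, take $A\triangle\{e_i:i\in S\}$ and discard each edge of $B\setminus A$ that is adjacent to a remaining edge of $A\setminus B$. The result is a matching $Z(S)$, with $Z(\emptyset)=A$ and $Z([n])=B$.

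> **Algorithm for Multi-Objective Matching**
> 1. List all subsets of $[n]$ of cost at most $2d+6$.
> 2. Find a sweep $S_0,\dots,S_T$ among them by breadth-first search.
> 3. Go through $Z(S_0),\dots,Z(S_T)$, performing deletions before insertions at each step.

**Analysis.** We first relate cost to deviation, and then show that Step 2 succeeds.

**Lemma 3.** *Step 3 turns a sweep of cost $c$ into a transition of deviation at most $5c+2$. If the sweep is increasing, the transition is direct.*

*Proof.* Before edges are discarded, the vector of the set is
$$v(A)+u(S)=v(A)+\tfrac{|S|}{n}\bigl(v(B)-v(A)\bigr)+2g(S),$$
which is within $2c$ of the segment. If $e_i$ is discarded, there are two possibilities. Either $i$ is an end of a run of $S$, or $e_i$ is the last edge of a cycle whose first index is not in $S$. In the second case a run starts in that cycle. So at most $3c$ edges are discarded.

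Adding $i$ to $S$ inserts at most the edge $e_i$ if $e_i\in B$. If $e_i\in A$, it deletes $e_i$ and inserts at most two edges of $B$. In either direction, the intermediate matchings are obtained from $Z(S+i)$ by omitting at most two edges. Both claims follow. ∎

We need the one-parameter case of the parametrized Borsuk–Ulam theorem [16]. We recall its standard proof.

**Proposition 1.** *Let $\Phi:[0,T]\times\mathbb S^m\to\mathbb R^m$ be continuous, with $\Phi(t,-y)=-\Phi(t,y)$. Then some connected set of zeros of $\Phi$ meets both $t=0$ and $t=T$.*

*Proof.* Otherwise the compact zero set has a relatively open and closed subset that contains all zeros with $t=0$ and none with $t=T$. Adding its mirror image makes this subset invariant under $y\mapsto-y$. So the zeros are covered by disjoint invariant open sets $U_0,U_1$, where $U_0$ misses $t=T$ and $U_1$ misses $t=0$.

Perturb $\Phi$ slightly to a smooth map, odd in $y$, that has $0$ as a regular value, also on the boundary. Its zeros still lie in $U_0\cup U_1$. Modulo $y\mapsto-y$, those in $U_0$ form a compact one-dimensional manifold whose boundary consists of all antipodal pairs of zeros at $t=0$. The number of these pairs is odd, by the parity form of the Borsuk–Ulam theorem (see [15, Section 2.2]). But a compact one-dimensional manifold has an even number of boundary points. ∎

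We identify $\mathbb S^{d+1}$ with $\{y\in\mathbb R^{d+2}:\sum_j|y_j|=n\}$. A point $y$ divides $[0,n]$ by $d+1$ *cuts* into consecutive pieces of lengths $|y_1|,\dots,|y_{d+2}|$. Let $\pi_i(y)$ be the total length within $[i-1,i]$ of the pieces with $y_j>0$. Then $\pi_i$ is continuous, $\pi_i(-y)=1-\pi_i(y)$, and at most $d+1$ of the numbers $\pi_i(y)$ are fractional.

The next lemma is the main step of the paper. It uses nothing about the $g_i$ except (2), and it holds in any norm.

**Lemma 4.** *If there is a sweep of cost $c$, then there is a sweep of cost at most $c/2+d+3$.*

*Proof.* Let $S_0,\dots,S_T$ be the sweep. For integral $t$, let $s(t)$ and $\nu(t)$ be the incidence vectors of $S_t$ and of its set of heads. Extend both to $t\in[0,T]$ by linear interpolation, and define
$$\Phi(t,y)=\sum_{i=1}^n\bigl(2\pi_i(y)-1\bigr)\bigl(s_i(t)\,g_i,\ \nu_i(t)\bigr)\in\mathbb R^{d+1}.$$
This map is continuous and odd in $y$. At each of its zeros,
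$$\Bigl\|\sum_i\pi_is_ig_i\Bigr\|=\frac12\Bigl\|\sum_is_ig_i\Bigr\|\le\frac c2,\qquad\sum_i\pi_i\nu_i=\frac12\sum_i\nu_i\le\frac c2.\tag{3}$$
A *rounding* of $(t,y)$ is any set $S\cap Q$ with
$$S\in\{S_{\lfloor t\rfloor},S_{\lceil t\rceil}\},\qquad\{i:\pi_i(y)=1\}\subseteq Q\subseteq\{i:\pi_i(y)>0\}.$$

*Every rounding of a zero has cost at most $c'=c/2+d+2$.* The incidence vector of $S\cap Q$ can differ from $(\pi_is_i)_i$ only where $\pi_i$ or $s_i$ is fractional. There are at most $d+2$ such indices, so (3) gives $\|g(S\cap Q)\|\le c'$.

Next we count the heads $i$ of $S\cap Q$. Consider first those that are heads of $S$ and have $\pi_i=1$. All heads of $S$, with at most one exception, are heads of both $S_{\lfloor t\rfloor}$ and $S_{\lceil t\rceil}$, and so have $\nu_i=1$. By (3) there are at most $c/2+1$ heads of this kind.

For any other head $i$, either $0<\pi_i<1$, or $\pi_i=1$ and $i-1\in S\setminus Q$, so that $\pi_{i-1}<1$. In both cases the open interval $(i-2,i)$ contains a cut. Distinct heads differ by at least two, so these intervals are disjoint. Hence there are at most $d+1$ such heads, and at most $c'$ in total.

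*Roundings can be followed along the zero set.* Let $\mathcal G$ be the graph on the sets of cost at most $c'$ in which two sets are adjacent if they differ in one element. All roundings of a given zero lie in one component of $\mathcal G$, since $S$ and $Q$ can be changed one element at a time.

This component is a locally constant function of the zero. To see this, let $\tau$ be an integer nearest to $t$. Then $S_\tau\cap\{i:\pi_i(y)>1/2\}$ is a rounding of every $(t',y')$ with $|t'-t|<1/2$ and $|\pi_i(y')-\pi_i(y)|<1/2$ for all $i$. The component is therefore constant on each connected set of zeros.

*The two halves combine into a sweep.* By Proposition 1, some connected set $\Gamma$ of zeros contains a point with $t=0$ and a point $(T,y)$. The only rounding at $t=0$ is $\emptyset$. Hence $\mathcal G$ contains a walk from $\emptyset$ to a rounding $Q$ of $(T,y)$.

The mirror image of $\Gamma$ also consists of zeros. Since $S_T=[n]$, the set $[n]\setminus Q$ is a rounding of $(T,-y)$. So $\mathcal G$ also contains a walk from $\emptyset$ to $[n]\setminus Q$.

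Complement every set of the second walk and reverse it. This gives a walk from $Q$ to $[n]$. Complementation adds at most one run, and by (2) it preserves $\|g(\cdot)\|$. The two walks together form a sweep of cost at most $c'+1$. ∎

*Proof (Theorem 3).* Costs take finitely many values, so there is a sweep of minimum cost $c$. Lemma 4 gives $c\le c/2+d+3$, that is, $c\le2d+6$. Thus Step 2 succeeds. By Lemma 3, the deviation is at most $10d+32=10k+42$. There are $n^{O(d)}$ sets with at most $2d+6$ runs, which bounds both the number of moves and the running time. ∎

## 4 Multi-Objective Matroid Intersection

Contract $A\cap B$ and delete the elements outside $A\cup B$ in both matroids, so that $|E|=n$. We may assume $n>d$, since otherwise any direct transition will do. The vertices of $P=P(\mathcal M_1)\cap P(\mathcal M_2)$ are the common independent sets [17].

For $x\in P$, let $F_x$ be the smallest face of $P$ containing $x$. Let $O_x=\{e:x_e=1\}$, and let $R_x$ be the set of fractional elements. The point $x$ has parts in each of the two matroids, and we call a part of size two a *pair*. Let $J_x$ consist of the elements of $R_x$ that, in at least one of the matroids, lie in no pair.

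We define a bipartite multigraph $H_x$ whose nodes are the pairs of $\mathcal M_1$ on one side and the pairs of $\mathcal M_2$ on the other. Each $e\in R_x\setminus J_x$ is an edge joining its two pairs. All degrees are at most two. Each pair has $x$-sum one, so $x$ induces a fractional matching of $H_x$.

Finally, let $\hat v(e)\in\mathbb Z^{d+1}$ be $\lfloor n\,v(e)\rfloor$ followed by an extra coordinate, equal to $-1$ on $A$ and to $1$ on $B$. For $\theta\in[0,1]$, let $x(\theta)$ be the lexicographically largest solution of
$$\text{(LP-}\theta\text{)}\qquad x\in P,\qquad \hat v\cdot x=(1-\theta)\,\hat v(A)+\theta\,\hat v(B).$$
The extra coordinate forces $x(0)=\chi(A)$ and $x(1)=\chi(B)$. Since $x(\theta)$ is a vertex of (LP-$\theta$), we have $\dim F_{x(\theta)}\le d+1$.

> **Algorithm for Multi-Objective Matroid Intersection**
> 1. List the fractions $0=\theta_0<\dots<\theta_q=1$ with denominator at most $\Delta=(d+2)!\,n^{2d+4}$.
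> 2. For each $j$, with $x=x(\theta_j)$, round $x$ to a matching $N_j$ of $H_x$ by Lemma 7. Put $Y_j=O_x\cup N_j$.
> 3. For each $j\ge1$, put $x=x\bigl((\theta_{j-1}+\theta_j)/2\bigr)$. Delete the elements of $J_x$ from $Y_{j-1}$, move to $Y_j\setminus J_x$ by the algorithm of Section 3 applied in $H_x$, and insert the rest of $Y_j$.

**Analysis.** We show that consecutive points share a face, that this face behaves like a matching problem, and that Step 2 loses little.

**Lemma 5.** *If $\theta_{j-1}<\theta<\theta_j$, then $x(\theta_{j-1})$ and $x(\theta_j)$ lie in $F=F_{x(\theta)}$.*

*Proof.* Every $z\in F$ is lexicographically largest among the points of $P$ with the same value of $\hat v$. Indeed, $x(\theta)=\eta z+(1-\eta)z'$ for some $z'\in F$ and $\eta\in(0,1)$, so an improvement of $z$ would improve $x(\theta)$.

Hence $x(\theta')\in F$ whenever the right-hand side of (LP-$\theta'$) lies in the image of $F$ under $\hat v$. These $\theta'$ form a closed interval containing $\theta$. Its ends are the optima of a linear program whose variables are $\theta'$ and the coefficients of a convex combination of the vertices of $F$. This program has $d+2$ equations, with integer coefficients of absolute value at most $n^2$. By Cramer's rule both ends have denominator at most $\Delta$, so the interval contains $\theta_{j-1}$ and $\theta_j$. ∎

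**Lemma 6.** *For every $x\in P$:*

1. *$|J_x|\le6\dim F_x$.*
2. *$O_x\cup N$ is a common independent set for every matching $N$ of $H_x$.*
3. *If $z\in F_x$ and $N'$ is a matching of $H_z$, then $(O_z\cup N')\setminus J_x=O_x\cup N$ for a matching $N$ of $H_x$.*

*Proof.* (1) Let $\mathcal M_h$ have $p_h$ parts, and put $\delta_h=|R_x|-2p_h$. Lemma 1 gives $\dim F_x\ge|R_x|-p_1-p_2=(\delta_1+\delta_2)/2$. A part of size $s\ge3$ contributes $s-2\ge s/3$ to $\delta_h$, and a fractional element in no part contributes one. So $|J_x|\le3(\delta_1+\delta_2)$.

(2) Fix $h$, and write $x$ as a convex combination of independent sets of $\mathcal M_h$ with positive coefficients. Each of them contains $O_x$ and meets every tight set $C$ in a basis of $C$. Add $C_{p+1}=E$ to the chain. For each $j$, the set $X_j=(O_x\cup N)\cap(C_j\setminus C_{j-1})$ has at most one fractional element, so it is contained in one of these independent sets. Hence $X_j$ is independent in $\mathcal M_h/C_{j-1}$, and the union of the $X_j$ is independent in $\mathcal M_h$.

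(3) The point $z$ agrees with $x$ outside $R_x$, and sets tight for $x$ are tight for $z$. Thus $O_x\subseteq O_z\cup N'\subseteq O_x\cup R_x$. It remains to show that $O_z\cup N'$ does not contain both elements of a pair $\{e,f\}$ of $x$.

We have $z_e+z_f=1$, so this is clear unless both values are fractional. In that case, the layer of $x$ containing $e$ and $f$ is a union of layers of $z$, and it contains no other element of $R_z$. Parts have at least two elements, so $\{e,f\}$ is a pair of $z$. The matching $N'$ contains at most one of its elements. ∎

The next lemma uses the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [14].

**Lemma 7.** *Given a fractional matching $x$ in a bipartite multigraph with at most $n$ edges and all degrees at most two, one can find a matching $N$ with $\|v(N)-v\cdot x\|=O(d)$, using $O(\log n)$ calls to the algorithm of Section 3.*

*Proof.* Let $D=10d+32$. Any edge set $X$ of the graph is a disjoint union of two matchings. Section 3 joins them, inside $X$, with deviation at most $D$. For each member of this transition choose a nearest point on the segment. These points run from one end to the other in steps of at most $2D+1$. So some matching $N_X\subseteq X$ has $\|v(N_X)-v(X)/2\|\le2D+1$.

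Round $x$ down to multiples of $2^{-b}$, where $b=\lceil\log_2n\rceil$. This changes $v\cdot x$ by at most one. For $j=b,\dots,1$, let $X$ be the set of edges whose value is an odd multiple of $2^{-j}$, and replace $x$ by
$$x-2^{-j}\chi(X)+2^{1-j}\chi(N_X).$$
All values become nonnegative multiples of $2^{1-j}$. The load of a node can increase only if the node meets exactly one edge of $X$, and then only by $2^{-j}$. Its load was then an odd multiple of $2^{-j}$, so it remains at most one. We end with a matching, and the total error is at most $1+\sum_j2^{1-j}(2D+1)\le4D+3$. ∎

*Proof (Theorem 4).* We have $Y_0=A$ and $Y_q=B$. By Lemmas 5 and 6, Step 3 is well defined and visits only common independent sets.

Replacing $v$ by $\lfloor nv\rfloor/n$ changes the value of any point of $P$ by at most one. So $v\cdot x(\theta_j)$ is within $2$ of $[v(A),v(B)]$. By Lemmas 6 and 7, $v(Y_j)$ is within $O(d)$ of this segment. Step 3 deletes and inserts $O(d)$ elements of $J_x$, so both ends of each transition in $H_x$ are also within $O(d)$ of it. That transition stays within $10d+32$ of the segment between its own ends. Since the distance to $[v(A),v(B)]$ is a convex function, the overall deviation is $O(d)$.

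There are $n^{O(d)}$ values $\theta_j$. The points $x(\theta)$ and their layers are computed in polynomial time by linear programming and submodular minimization [17]. This gives the stated number of moves and running time. ∎

## 5 Lower Bounds and Direct Transitions

The following lemma is the core of Theorem 5(c).

**Lemma 8.** *For every integer $c\ge1$ there is a zero-sum word $\sigma\in\{-1,1\}^N$, with $N\le(2c)^{O(c)}$, such that every increasing sweep of $[N]$ contains a set $S$ with more than $c$ runs or with $|\sigma(S)|>c$.*

*Proof.* Put $p=2c+1$ and $q=20cp$. Let $W_0$ be a single plus sign, and write $n_j=|W_j|$. Let $W_j$ consist of $q$ copies of $W_{j-1}$ followed by $10c\,n_{j-1}$ minus signs, which we call a *$j$-drop*. Then $n_j=(q+10c)^j$, and the fraction of plus signs in $W_p$ is $(1+\frac1{2p})^{-p}>\frac12$. Append minus signs to $W_p$ to obtain a zero-sum word $\sigma$ of length $N\le2n_p$.

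Suppose that an increasing sweep $S_0,\dots,S_N$ contains no set as claimed. For a drop $C$, let $\alpha$ be the last time at which $S_t$ misses $C$, and let $\beta$ be the first time at which $S_t$ contains $C$. The *window* of $C$ is the set of times strictly between $\alpha$ and $\beta$. It is nonempty because $|C|\ge2$.

Let $C$ be a $j$-drop with $j\ge2$, and put $X=S_\beta\setminus(S_\alpha\cup C)$. Removing an interval adds at most one run, so $X$ has at most $2c+1$ runs. Also,
$$\sigma(X)\ge10c\,n_{j-1}-2c>(2c+1)\cdot2n_{j-1}.$$
So some run of $X$ has more than $2n_{j-1}$ plus signs. It meets at least three copies of $W_{j-1}$, and therefore contains a whole copy, including its $(j-1)$-drop $C'$. As $C'\subseteq S_\beta\setminus S_\alpha$, the window of $C'$ lies in that of $C$.

Starting from the $p$-drop, we obtain $p$ disjoint drops with nested windows. At a time $t$ in the innermost window, each of them contains two consecutive positions of which exactly one is in $S_t$. A set with at most $c$ runs has at most $2c<p$ such places, a contradiction. ∎

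*Proof (Theorem 5).* (a) Take $k$ disjoint cycles, indexed modulo $k$, each with $2N$ edges alternating between $A$ and $B$, where $N=4k^2$. Let $w\equiv1$. Let $\ell^j$ be one on the $B$-edges of cycle $j$ and on the $A$-edges of cycle $j+1$, and zero elsewhere. Put $L_j=N$.

Suppose that some transition has excess less than $k$. Let a member $Z$ have $a_j$ edges of $A$ and $b_j$ edges of $B$ in cycle $j$. Since $|Z|>kN-k$, some cycle is perfectly matched, and there $b_j\in\{0,N\}$. Moreover, $a_{j+1}+b_{j+1}>N-k$ and $b_j+a_{j+1}<N+k$. Thus $b_j<b_{j+1}+2k$ for all $j$, and any two of the $b_j$ differ by less than $2k^2=N/2$. This is impossible at a moment when $b_1=N/2$.

(b) We use the notation of Section 3. Given $S\subseteq S'$, the Borsuk–Ulam theorem yields a zero $y$ of
$$y\mapsto\sum_{i\in S'\setminus S}\bigl(2\pi_i(y)-1\bigr)(g_i,1).$$
Let $Q=\{i:\pi_i(y)=1\}$, which has at most $d+2$ runs, and put $S''=S\cup(S'\cap Q)$. Both $g(S'')$ and $|S''|$ are within $d+1$ of their averages over $S$ and $S'$.

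Starting from $\emptyset\subseteq[n]$, insert such sets recursively to depth $h=\lceil\log_2n\rceil$. Each set obtained has $\|g(\cdot)\|\le(d+1)h$. It has $O(d(h+1))$ runs, being a Boolean combination of the at most $h$ sets $Q$ on its branch of the recursion. Consecutive sets differ in at most $2d+3$ elements. Filling these gaps arbitrarily gives an increasing sweep of cost $O(d(h+1))$, and Lemma 3 applies.

(c) Given an integer $D\ge1$, take $\sigma$ from Lemma 8 with $c=4D$. Consider the cycle with edges $a_1,b_1,\dots,a_N,b_N$ in this order, and put
$$\ell(a_i)=\tfrac{1-\sigma_i}{2},\qquad\ell(b_i)=\tfrac{1+\sigma_i}{2},\qquad w=1+\ell,\qquad L=N/2.$$
The matchings $A=\{a_i\}$ and $B=\{b_i\}$ are within budget and have the optimal weight $N+L$.

Let $Z$ belong to a direct transition of excess at most $D$. Then $|Z|+\ell(Z)\ge N+L-2D$ and $\ell(Z)\le L+D$. Since $|Z|\le N$, it follows that
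$$N-|Z|\le3D,\qquad-2D\le\ell(Z)-L\le D.$$
Put $S=\{i:b_i\in Z\}$ and $U=\{i:a_i,b_i\notin Z\}$, so that $|U|=N-|Z|$. If a run of $S$ ends at $i<N$, then $i+1\in U$. So $S$ has at most $3D+1\le c$ runs. Furthermore,
$$\sigma(S)=\ell(Z)-L+\sum_{i\in U}\ell(a_i)\in[-2D,4D].$$
After repetitions are removed, these sets $S$ form an increasing sweep, contradicting Lemma 8. Every direct transition therefore has excess greater than $D$. As $n=2N\le(8D)^{O(D)}$, we have $D=\Omega(\log n/\log\log n)$. ∎
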